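\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\Mad}{\mathcal{M}_{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rmk}[theorem]{Remark}

\title[Error estimates for poroelasticity optimal control]
{A short energy proof of locking-free error estimates for
poroelasticity optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of J.~J.~Lee's first-order control and state error
estimates for box-constrained source control of the Biot system in total
pressure form, discretized by Taylor--Hood and linear elements, dG(0) time
stepping, and piecewise constant controls. We sum the error equation in
time and test it once. This gives a single estimate that serves for the
state, the adjoint, and the dependence on the control. As in Lee's work,
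we assume regularity of the optimal state and adjoint and first-order
accurate initial data. The error constant depends on the Lam\'e parameter
$\lambda\ge\lambda_0>0$ only through the bounds in these assumptions. For
fixed conductivity the same is true of the storage coefficient, so Lee's
positive lower bound on storage is not needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Biot's equations \cite{Biot} govern the slow deformation of an elastic
solid whose pores are filled with fluid. Low-order displacement methods
for them may lock when the Lam\'e parameter $\lambda$ is large. One remedy
is to take the total pressure as a third unknown \cite{LMW,ORB}. For the
forward problem, Kreuzer and Zanotti \cite{KZ} obtained parameter-robust
quasi-optimality of a four-field backward Euler scheme from a space-time
inf-sup theory, assuming $H^1$-stability of the $L^2$ projection.

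Optimal control of the Biot system was analyzed in \cite{BS}, and a
two-field discretization was studied in \cite{KLS}. For the total pressure
formulation, Lee \cite[Theorems~5.12 and~5.14]{Lee} proved that the errors
in the optimal control and state are $O(h+\Delta t)$, uniformly for
$\lambda\ge\lambda_0>0$. He assumes that the storage coefficient $s_0$ is
bounded away from zero, and that the optimal state and adjoint satisfy
uniform regularity bounds involving only one time derivative. These are the
two theorems that we reprove.

The obstacle is that the time derivative of the solution has no spare
spatial regularity, so its interpolation error has no rate. In \cite{Lee}
the mechanical unknowns are eliminated and the continuous and discrete
Schur complements are compared. The pressure error is then estimated
through a backward dual problem, following \cite{MV1,MV2}, and the
mechanical errors are recovered afterwards. We instead sum the three-field
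error equation in time, which removes the derivative. The contributions of
this note are the following.
\begin{enumerate}
\item We derive both theorems from one explicit test function
  (Lemma~\ref{lem:test}) and one energy estimate
  (Lemma~\ref{lem:energy}). The error analysis needs no Schur complement,
  no stability theory for a dual problem, and no separate sensitivity
  estimates. No result of \cite{Lee} is used.
\item We dispense with two hypotheses used in the proofs of \cite{Lee}:
  quasi-uniformity of the meshes, and $H^2\times H^1$ regularity of the
  mechanical problem for arbitrary data. The regularity assumption on the
  optimal state and adjoint is kept.
\item We weaken the condition $s_0\ge s_*>0$ to $s_0+\kappa_p\ge s_*>0$,
  where $\kappa_p$ is the conductivity. For fixed $\kappa_p$, the
  estimates are thus uniform in the joint limit $s_0\downarrow0$,
  $\lambda\to\infty$ whenever the bounds on regularity and initial error
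  are uniform.
\end{enumerate}

The tools are classical. Integrating an error equation in time is a device
used, for example, by Baker \cite{Baker} and by Nochetto and Verdi
\cite{NV}; Goswami, Pani and Yadav \cite{GPY} use it expressly to avoid
parabolic duality. Comparison with the Ritz projection is due to Wheeler
\cite{Wheeler}, and comparison of the two variational inequalities goes
back to Falk \cite{Falk}. Our test function is the usual one for saddle
point problems (cf.\ \cite{KLS,LMW,ORB}) with a rescaled fluid pressure; a
comparable weight occurs in the norms of \cite{KZ}. The symmetric way of
writing the differentiated system is taken from \cite{KLS}.

Sections~\ref{sec:model} and~\ref{sec:ocp} set up the state equation and
the control problem. Section~\ref{sec:fem} describes the scheme and
constructs the test function. The error estimates are proved in
Section~\ref{sec:error}.

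\section{Problem formulation and well-posedness}
\label{sec:model}

\subsection{Notation and function spaces}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz
polygon or polyhedron, and let $0<T<\infty$. The boundary is divided into a
clamped part $\Gamma_D$ and a traction-free part $\Gamma_N$, each a
nonempty union of boundary faces of the meshes used below. We write
$\|\cdot\|_k$ for the $H^k(\Omega)$ norm and $(\cdot,\cdot)_\Omega$ for the
$L^2(\Omega)$ inner product or the duality pairing that extends it. We
abbreviate $L^2(0,T;Z)$ to $L^2_tZ$. Without subscripts, $(\cdot,\cdot)$
and $\|\cdot\|$ refer to $L^2_tL^2_x:=L^2((0,T)\times\Omega)$.

The material parameters are constants satisfying $\mu,\alpha,\kappa_p>0$
and
\begin{equation}
\label{eq:parameters}
  \lambda\ge\lambda_0>0,\qquad s_0\ge0,\qquad s_0+\kappa_p\ge s_*>0.
\end{equation}
We put $s_1:=s_0+\alpha^2/\lambda$. With
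$V:=\{v\in H^1(\Omega)^d:v|_{\Gamma_D}=0\}$ and $Q:=H^1_0(\Omega)$, define
\begin{gather*}
  a_u(u,v):=(2\mu\,\varepsilon(u),\varepsilon(v))_\Omega,\qquad
  b(q_T,v):=-(q_T,\dive v)_\Omega,\\
  (p,q)_Q:=\kappa_p(\nabla p,\nabla q)_\Omega,
\end{gather*}
where $\varepsilon$ is the symmetric gradient. Korn's inequality makes
$\|v\|_V:=a_u(v,v)^{1/2}$ equivalent to $\|v\|_1$ on $V$.

Displacement, total pressure and fluid pressure are collected in
$y=(u,p_T,p)$, and test functions are written $z=(v,q_T,q)$. We use
\begin{gather*}
  X:=V\times L^2(\Omega)\times Q\ \subset\
  Y:=V\times L^2(\Omega)\times L^2(\Omega),\\
  \|y\|_Y^2:=\|u\|_1^2+\|p_T\|_0^2+\|p\|_0^2.
\end{gather*}

\subsection{The total pressure formulation}

On $Y$ consider the symmetric form
\begin{align*}
  B(y,z):={}&s_0(p,q)_\Omega
   +\lambda^{-1}(p_T-\alpha p,\,q_T-\alpha q)_\Omega\\
   &-a_u(u,v)-b(p_T,v)-b(q_T,u).
\end{align*}
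Let $g\in L^2_tL^2_x$ be the fluid source and $f\in L^2_tV^*$ the time
derivative of the body force. We seek $y\in H^1(0,T;Y)\cap L^2_tX$ with
prescribed $y(0)\in X$ such that, for a.e.\ $t$,
\begin{equation}
\label{eq:state}
  B(\dot y,z)+(p,q)_Q=(g,q)_\Omega-(f,v)_\Omega\qquad\forall z\in X.
\end{equation}
This is the differentiated total pressure system \cite[(13)]{Lee}, with its
first two equations multiplied by $-1$.

For completeness we recall why \eqref{eq:state} is well posed
(cf.\ \cite{Showalter}); no constant from this paragraph is used later.
Let $E:V\to V^*$ be the isomorphism defined by
$a_u(\cdot,\cdot)+\lambda(\dive\cdot,\dive\cdot)_\Omega$, and let
$M:=s_0+\alpha^2\dive E^{-1}\dive^*$. Then \eqref{eq:state} says that
$\dot p_T=\alpha\dot p-\lambda\dive\dot u$, that
$\dot u=E^{-1}(f+\alpha\dive^*\dot p)$, and that
\[
  (M\dot p,q)_\Omega+(p,q)_Q=(g-\alpha\dive E^{-1}f,q)_\Omega
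  \qquad\forall q\in Q.
\]
Because $\dive:V\to L^2(\Omega)$ is onto, $(M\cdot,\cdot)_\Omega$ is an
equivalent inner product on $L^2(\Omega)$. The last equation is therefore a
standard parabolic problem with a symmetric coercive form. For $p(0)\in Q$
it has a unique solution in $H^1(0,T;L^2(\Omega))\cap L^2_tQ$, which
depends continuously on the data \cite[Chapter~III]{ShowalterBook}.
Integration in time gives $u$ and $p_T$.

\section{Optimal control problem}
\label{sec:ocp}

Fix $f$, an initial value $y_0\in X$, targets $u_C,p_C\in L^2_tL^2_x$,
weights $\alpha_{u,C},\alpha_{p,C}\ge0$ and $\gamma_p>0$, and real numbers
$l_p<L_p$. Set $y_C:=(u_C,0,p_C)$ and
\[
  \mathcal C(y,z):=\alpha_{u,C}(u,v)_\Omega+\alpha_{p,C}(p,q)_\Omega,
  \qquad
  \langle y,z\rangle_C:=\int_0^T\mathcal C(y,z)\,dt,
\]
and let $|\cdot|_C$ be the seminorm of $\langle\cdot,\cdot\rangle_C$.
Denote by $y(m)$ the solution of \eqref{eq:state} with source $g=m$ and
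initial value $y_0$. The problem is to minimize $J(y(m),m)$ over $\Mad$,
where
\begin{gather*}
  J(y,m):=\frac12|y-y_C|_C^2+\frac{\gamma_p}2\|m\|^2,\\
  \Mad:=\{m\in L^2_tL^2_x:l_p\le m\le L_p\text{ a.e.}\}.
\end{gather*}
The cost is continuous and strictly convex in $m$, and $\Mad$ is bounded,
closed and convex. Hence there is exactly one minimizer $\widehat m$. We
write $\widehat y=(\widehat u,\widehat p_T,\widehat p):=y(\widehat m)$.

The optimal adjoint $y^*=(v^*,q_T^*,q^*)$ is defined by $y^*(T)=0$ and
\begin{equation}
\label{eq:adjoint}
  -B(\dot y^*,z)+(q^*,q)_Q=\mathcal C(\widehat y-y_C,z)
  \qquad\forall z\in X.
\end{equation}
After the reflection $t\mapsto T-t$ this is an instance of
\eqref{eq:state}. (In \cite{Lee} the first two components of the adjoint
have the opposite sign.) For $m\in\Mad$, test \eqref{eq:adjoint} with
$y(m)-\widehat y$ and integrate by parts in time. Since $B$ is symmetric,
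this gives
$\langle\widehat y-y_C,y(m)-\widehat y\rangle_C=(q^*,m-\widehat m)$. The
first-order condition at $\widehat m$ is thus
$(\gamma_p\widehat m+q^*,m-\widehat m)\ge0$ for all $m\in\Mad$, that is,
\begin{equation}
\label{eq:projection}
  \widehat m=\mathcal P(-q^*/\gamma_p),\qquad
  \mathcal Pr:=\max\{l_p,\min\{r,L_p\}\}.
\end{equation}
Here $\mathcal P$ is the metric projection of $L^2_tL^2_x$ onto $\Mad$. It
is $1$-Lipschitz.

\section{Finite element discretization and discrete optimal control}
\label{sec:fem}

\subsection{Finite element spaces and a test function}

Let $\{\mathcal T_h\}$ be a shape-regular family of simplicial meshes of
$\Omega$ with maximal diameter $h$. Let
$X_h:=V_h\times Q_{T,h}\times Q_h\subset X$ consist of the continuous
piecewise polynomials of degrees $2$, $1$ and $1$. We use two standard
properties of these spaces, on which \cite{Lee} also relies. The first is
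inf-sup stability of the Taylor--Hood pair, which holds under mild mesh
conditions \cite{BBF} and is assumed throughout: there is $\beta>0$,
independent of $h$, such that every $q_T\in Q_{T,h}$ admits $w\in V_h$ with
\begin{equation}
\label{eq:infsup}
  b(q_T,w)=\|q_T\|_0^2,\qquad \beta\|w\|_V\le\|q_T\|_0.
\end{equation}
The second is approximation \cite{SZ}: for $y\in X\cap W$, where
$W:=H^2(\Omega)^d\times H^1(\Omega)\times H^2(\Omega)$,
\begin{equation}
\label{eq:approx}
  \inf_{z\in X_h}\bigl(\|u-v\|_1+\|p_T-q_T\|_0+\|p-q\|_1\bigr)
  \le C_{\rm app}h\|y\|_W.
\end{equation}

From now on $c$ and $C$ denote positive constants that depend only on
$\Omega$, $\Gamma_D$, $T$, $\mu$, $\alpha$, $\lambda_0$, $s_*$, $\beta$,
$C_{\rm app}$, $\gamma_p$, $\alpha_{u,C}$ and $\alpha_{p,C}$. In particular,
they are independent of $h$, of the time step, and of
$\lambda,s_0,\kappa_p$ in the range \eqref{eq:parameters}.

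The form $B$ is indefinite. The next lemma restores coercivity with a test
function whose fluid pressure is a fixed positive multiple of the given
one. Such a test function preserves the sign of the diffusion term.

\begin{lemma}[Test function]
\label{lem:test}
Let $\eta:=\lambda^{-1}+\beta^2/2$ and $\omega:=\eta\alpha^2/s_1$. For
every $y=(u,p_T,p)\in X_h$ there is $z\in X_h$ with third component
$\omega p$ such that
\[
  B(y,z)\ge c\|y\|_Y^2,\qquad
  |B(r,z)|\le C\|r\|_Y\|y\|_Y\quad\forall r\in Y.
\]
\end{lemma}

\begin{proof}
Take $w$ from \eqref{eq:infsup} with $q_T=p_T$, and set
$z:=(-u-\beta^2w,\,p_T,\,\omega p)$. With
$\theta:=\alpha^2/(\lambda s_1)\in(0,1]$ and $r=(r_u,r_T,r_p)$,
\begin{align*}
  B(r,z)={}&a_u(r_u,u+\beta^2w)+b(r_T,u+\beta^2w)-b(p_T,r_u)\\
  &+\lambda^{-1}(r_T-\alpha r_p,p_T)_\Omega
   +\eta(\alpha r_p-\theta r_T,\alpha p)_\Omega.
\end{align*}
All coefficients are bounded by $C$, which gives the upper bound. Now let
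$r=y$. The terms $\pm b(p_T,u)$ cancel, and
$\beta^2|a_u(u,w)|\le\frac12\|u\|_V^2+\frac{\beta^2}2\|p_T\|_0^2$. Hence
\begin{align*}
  B(y,z)&\ge\tfrac12\|u\|_V^2
   +\eta\bigl(\|p_T\|_0^2+\|\alpha p\|_0^2\bigr)
   -(\lambda^{-1}+\eta)\|p_T\|_0\|\alpha p\|_0\\
  &\ge\tfrac12\|u\|_V^2
   +\tfrac{\beta^2}4\bigl(\|p_T\|_0^2+\|\alpha p\|_0^2\bigr).\qedhere
\end{align*}
\end{proof}

\subsection{Fully discrete state system and control problem}

Let $\Delta t=T/N$, $t_k=k\Delta t$ and $I_k=(t_{k-1},t_k]$. Given
$y_h^0\in X_h$, the dG(0) scheme determines
$y_h^k=(u_h^k,p_{T,h}^k,p_h^k)\in X_h$, $k=1,\dots,N$, by
\begin{equation}
\label{eq:scheme}
  B(y_h^k-y_h^{k-1},z)+\Delta t\,(p_h^k,q)_Q
  =\int_{I_k}\bigl[(g,q)_\Omega-(f,v)_\Omega\bigr]dt
\end{equation}
for all $z\in X_h$. Each step is a square linear system, and its kernel is
trivial by Lemma~\ref{lem:test}. We write $y_h=(u_h,p_{T,h},p_h)$ for the
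function equal to $y_h^k$ on $I_k$.

Let $M_h$ be the space of functions that are constant on each cell
$I_k\times K$, $K\in\mathcal T_h$, and let $\Pi$ be the orthogonal
projection of $L^2_tL^2_x$ onto $M_h$. Poincar\'e's inequality on the
convex sets $I_k$ and $K$ gives
\begin{equation}
\label{eq:Pi}
  \|q-\Pi q\|\le h\|\nabla q\|+\Delta t\|\dot q\|
  \qquad\forall q\in H^1((0,T)\times\Omega).
\end{equation}

For the control problem we fix a starting value $y_{0,h}\in X_h$ with
\begin{equation}
\label{eq:init}
  \|y_0-y_{0,h}\|_Y\le C_{\rm init}h,
\end{equation}
and denote by $y_h(m)$ the solution of \eqref{eq:scheme} with $g=m$ and
$y_h^0=y_{0,h}$. The discrete optimal control $\widehat m_h$ is the unique
minimizer of the strictly convex function $J(y_h(m),m)$ over
$\Mad^h:=\Mad\cap M_h$, and $\widehat y_h:=y_h(\widehat m_h)$. In
\cite{Lee} the targets are replaced by their averages over the intervals
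$I_k$. This changes the cost by a constant, so the minimizer is the same.

\section{A priori error analysis}
\label{sec:error}

Put $\|y\|_R:=\|y\|_{L^2_tW}+\|\dot y\|_{L^2_tY}$. The following hypothesis
is the one made in \cite{Lee}.

\medskip
\noindent\textbf{Regularity assumption (Assumption~R).}
The optimal state and adjoint satisfy
\[
  \|\widehat y\|_R+\|y^*\|_R\le C_{\rm reg}<\infty.
\]

\subsection{The energy estimate}

We allow the scheme to be driven by a different source than the continuous
problem. In this way one estimate covers both discretization error and
sensitivity to the control.

\begin{lemma}[Error for a perturbed source]
\label{lem:energy}
Let $y$ solve \eqref{eq:state} with data $(f,g)$, and suppose that
$\|y\|_R<\infty$. Let $y_h$ solve \eqref{eq:scheme} with data
$(f,g+\delta)$, where $\delta\in L^2_tL^2_x$, and with any $y_h^0\in X_h$.
Then
\[
  \|y-y_h\|_{L^2_tY}\le C\mathcal E,\qquad
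  \mathcal E:=(h+\Delta t)\|y\|_R+\|y(0)-y_h^0\|_Y+\|\delta\|.
\]
\end{lemma}

\begin{proof}
\emph{Comparison function.}
Let $\sigma:=\delta/(s_1+\kappa_p)$, so that
$\|\sigma\|\le\|\delta\|/s_*$. For a.e.\ $t$ define
$\widetilde y=(\widetilde u,\widetilde p_T,\widetilde p)\in X_h$ as
follows. The first two components are the $H^1$ projection of $u$ and the
$L^2$ projection of $p_T$. The third is the shifted Ritz projection
\begin{equation}
\label{eq:ritz}
  (\nabla(\widetilde p-p),\nabla q)_\Omega=(\sigma,q)_\Omega
  \qquad\forall q\in Q_h.
\end{equation}
By Poincar\'e's inequality, $\widetilde p$ differs from the usual Ritz
projection of $p$ by at most $C\|\sigma\|_0$ in $H^1(\Omega)$. Hence
\eqref{eq:approx} and the identity $y(t_n)-y(t)=\int_t^{t_n}\dot y\,ds$
give
\begin{equation}
\label{eq:interp}
  \|y-\widetilde y\|_{L^2_tY}\le C\mathcal E,\qquad
  \sum_{n=1}^N\int_{I_n}\|y(t_n)-y(t)\|_Y^2\,dt\le\mathcal E^2.
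\end{equation}
Let $\widetilde y^{\,n}$ be the average of $\widetilde y$ over $I_n$, and
set
\[
  \xi^n:=y_h^n-\widetilde y^{\,n}\in X_h,\qquad
  \rho^n:=y(t_n)-\widetilde y^{\,n}+y_h^0-y(0)\in Y.
\]
Since $y(t_n)-\widetilde y^{\,n}$ is the average of
$(y(t_n)-y)+(y-\widetilde y)$ over $I_n$, Jensen's inequality and
\eqref{eq:interp} yield $\Delta t\sum_n\|\rho^n\|_Y^2\le C\mathcal E^2$.

\emph{Summed error equation.}
Add the first $n$ steps of the scheme and subtract the integral of
\eqref{eq:state} over $(0,t_n)$. The data $f$ and $g$ cancel, leaving
\[
  B(\xi^n-\rho^n,z)+\int_0^{t_n}(p_h-p,q)_Q\,dt
  =\int_0^{t_n}(\delta,q)_\Omega\,dt\qquad\forall z\in X_h.
\]
By \eqref{eq:ritz}, $(\widetilde p-p,q)_Q=\kappa_p(\sigma,q)_\Omega$, and
$\delta-\kappa_p\sigma=s_1\sigma$. Writing $\xi_p^k$ for the third
component of $\xi^k$, we obtain
\begin{equation}
\label{eq:error}
  B(\xi^n,z)+\Delta t\sum_{k=1}^n(\xi_p^k,q)_Q
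  =B(\rho^n,z)+s_1\int_0^{t_n}(\sigma,q)_\Omega\,dt.
\end{equation}

\emph{Testing.}
Insert the function $z$ that Lemma~\ref{lem:test} associates with $\xi^n$.
Then $q=\omega\xi_p^n$ and $s_1\omega=\eta\alpha^2\le C$, so
\[
  c\|\xi^n\|_Y^2+\omega\Delta t\sum_{k=1}^n(\xi_p^k,\xi_p^n)_Q
  \le C\bigl(\|\rho^n\|_Y+\|\sigma\|\bigr)\|\xi^n\|_Y.
\]
Sum over $n$. The diffusion terms can be dropped, because
\[
  2\sum_{n=1}^N\sum_{k=1}^n(\xi_p^k,\xi_p^n)_Q
  =\Bigl(\sum_{n=1}^N\xi_p^n,\sum_{n=1}^N\xi_p^n\Bigr)_Q
   +\sum_{n=1}^N(\xi_p^n,\xi_p^n)_Q\ge0.
\]
The Cauchy--Schwarz inequality now gives
$\Delta t\sum_n\|\xi^n\|_Y^2\le C\mathcal E^2$. Finally, for $t\in I_n$,
\[
  y(t)-y_h^n=\bigl(y(t)-y(t_n)\bigr)+\rho^n-\xi^n+\bigl(y(0)-y_h^0\bigr),
\]
and each of the four terms is bounded by $C\mathcal E$ in $L^2_tY$.
\end{proof}

\subsection{Main error estimates}

\begin{theorem}
\label{thm:control}
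Under \eqref{eq:parameters}, \eqref{eq:infsup}, \eqref{eq:init} and
Assumption~R,
\[
  \|\widehat m-\widehat m_h\|_{L^2_tL^2_x}
  \le C(C_{\rm reg}+C_{\rm init})(h+\Delta t),
\]
with $C$ independent of $h$, $\Delta t$, and of $\lambda,s_0,\kappa_p$ in
the range \eqref{eq:parameters}.
\end{theorem}

\begin{proof}
Write $\epsilon:=(C_{\rm reg}+C_{\rm init})(h+\Delta t)$. We compare
$\widehat m_h$ with
$\widetilde m:=\mathcal P(-\Pi q^*/\gamma_p)\in\Mad^h$. By
\eqref{eq:projection} and \eqref{eq:Pi},
\begin{equation}
\label{eq:mtilde}
  \|\widehat m-\widetilde m\|\le\gamma_p^{-1}\|q^*-\Pi q^*\|\le C\epsilon.
\end{equation}
Next we discretize \eqref{eq:adjoint}, keeping its exact right-hand side.
Let $y_h^{*,N}=0$ and, for $k=N,\dots,1$, let $y_h^{*,k-1}\in X_h$, with
third component $q_h^{*,k-1}$, solve
\begin{equation}
\label{eq:adjoint-h}
  B(y_h^{*,k-1}-y_h^{*,k},z)+\Delta t\,(q_h^{*,k-1},q)_Q
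  =\int_{I_k}\mathcal C(\widehat y-y_C,z)\,dt
\end{equation}
for all $z\in X_h$. Put $q_h^*:=q_h^{*,k-1}$ on $I_k$. Under
$t\mapsto T-t$, this is the scheme \eqref{eq:scheme} for the reflected
adjoint equation, with exact initial value zero. Apply
Lemma~\ref{lem:energy} to that equation with $\delta=0$, and to
$\widehat y$ with $\delta=\widetilde m-\widehat m$. This gives
\begin{equation}
\label{eq:two-errors}
  \|q^*-q_h^*\|+|\widehat y-y_h(\widetilde m)|_C\le C\epsilon.
\end{equation}

Let $e:=\widehat m_h-\widetilde m$ and
$\zeta:=\widehat y_h-y_h(\widetilde m)$. Then $\zeta$ solves
\eqref{eq:scheme} with data $(0,e)$ and $\zeta^0=0$. Test its $k$th step
with $y_h^{*,k-1}$, test \eqref{eq:adjoint-h} with $\zeta^k$, subtract, and
sum over $k$. By the symmetry of $B$,
\begin{equation}
\label{eq:reciprocity}
  (q_h^*,e)-\langle\widehat y-y_C,\zeta\rangle_C
  =\sum_{k=1}^N\bigl[B(\zeta^k,y_h^{*,k})
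     -B(\zeta^{k-1},y_h^{*,k-1})\bigr]=0.
\end{equation}
The optimality of $\widehat m_h$ and the definition of $\widetilde m$ as a
projection give, respectively,
\[
  \gamma_p(\widehat m_h,e)+\langle\widehat y_h-y_C,\zeta\rangle_C\le0,
  \qquad
  (\gamma_p\widetilde m+\Pi q^*,e)\ge0.
\]
Here $(\Pi q^*,e)=(q^*,e)$, since $e\in M_h$. Subtract the second
inequality from the first, write
$\widehat y_h-y_C=\zeta+(y_h(\widetilde m)-\widehat y)+(\widehat y-y_C)$,
and use \eqref{eq:reciprocity}:
\[
  \gamma_p\|e\|^2+|\zeta|_C^2
  \le(q^*-q_h^*,e)+\langle\widehat y-y_h(\widetilde m),\zeta\rangle_C.
\]
By \eqref{eq:two-errors} the right-hand side is at most
$C\epsilon(\|e\|+|\zeta|_C)$. Thus $\|e\|\le C\epsilon$, and
\eqref{eq:mtilde} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:state}
Let $\bar y^{\,k}$ be the average of $\widehat y$ over $I_k$. Under the
hypotheses of Theorem~\ref{thm:control}, and with $C$ as there,
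\[
  \Bigl(\Delta t\sum_{k=1}^N\|\bar y^{\,k}-\widehat y_h^{\,k}\|_Y^2
  \Bigr)^{1/2}
  \le\|\widehat y-\widehat y_h\|_{L^2_tY}
  \le C(C_{\rm reg}+C_{\rm init})(h+\Delta t).
\]
\end{theorem}

\begin{proof}
The first inequality is Jensen's. The second is Lemma~\ref{lem:energy} with
$\delta=\widehat m_h-\widehat m$, combined with
Theorem~\ref{thm:control}.
\end{proof}

\begin{rmk}
If $s_0\ge s_*$, then the last condition in \eqref{eq:parameters} holds for
every $\kappa_p>0$. Theorems~\ref{thm:control} and~\ref{thm:state}
therefore contain \cite[Theorems~5.12 and~5.14]{Lee}.

If instead $\kappa_p$ is fixed, we may take $s_*=\kappa_p$ and allow all
$s_0\ge0$. We do not claim that $C_{\rm reg}$ stays bounded for general
data as $s_0\downarrow0$ and $\lambda\to\infty$ together. It does stay
bounded for the manufactured optimum of \cite[Section~6.1]{Lee}, whose
state and adjoint are polynomials, independent of $\lambda$ and affine in
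$s_0$. This accounts for the robustness in the joint limit that is observed
numerically in \cite[Section~6.2]{Lee} but is not covered by the analysis
there.
\end{rmk}

\end{document}
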